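# When Is the Geometric Algebra Transformer Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle whether the Geometric Algebra Transformer (GATr) can approximate every continuous map that is equivariant to rigid motions and to permutations of its tokens. It cannot: when axis-aligned boxes are given by the planes of their faces, every scalar output of every GATr is independent of the sizes and positions of the boxes. We then identify the obstruction. On a compact set of scenes without translational symmetry, GATr is universal exactly when it can output some finite point on each scene. In particular, it is universal on point clouds with arbitrary multivector features. For planes with prescribed normals, it fails for some offsets exactly when the normals all lie on rotation axes, or all lie on mirrors, of their symmetry group. Arbitrary two-body messages remove the second exception but not the first, and three-body messages remove both.

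## 1. Introduction

Most neural networks that respect the symmetries of three-dimensional space take points as input. They remove translations at the outset, by centring the points or taking differences, and then deal with rotations. Geometric data also comes as lines and planes, however, and these have no preferred point to subtract.

The Geometric Algebra Transformer of Brehmer et al. (2023) was designed to treat all such objects uniformly. It stores them in the projective geometric algebra, on which translations act linearly. It multiplies them within each token and exchanges them between tokens by dot-product attention. Its universality was left open when it was introduced, and the question was raised explicitly by de Haan et al. (2024, Section 4.1).

Existing theory for equivariant networks concentrates on point clouds. Dym and Maron (2021) obtain universality from tensors of high order, which GATr does not have. Dym et al. (2026) recently showed that a message-passing network with only scalar and vector features is universal for invariant functions. This might suggest that GATr is universal as well. We show that the answer depends on the kind of object that the network is given.

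We make four contributions.

1. We prove that GATr is not universal, at any depth or width. For example, it cannot decide from their faces whether two axis-aligned boxes overlap.
2. We give a necessary and sufficient condition for its universality. The condition holds whenever the input contains a point.
3. We determine exactly which families of normals cause it to fail on arrangements of planes, and we do the same for networks with arbitrary two-body messages.
4. We show that three-body messages restore universality, as does one extra input that is computable in linear time.

The remaining proofs are in the Technical Appendix.

## 2. Preliminaries

The projective geometric algebra $\mathbb G$ is the real algebra generated by anticommuting elements $e_0,e_1,e_2,e_3$ with $e_0^2=0$ and $e_1^2=e_2^2=e_3^2=1$. We identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$, and put $J=e_1e_2e_3$ and $I=e_0J$. Every element, or *multivector*, is uniquely of the form

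$$x=s+\mathrm{Pl}(n,\delta)+\mathrm{Li}(\omega,v)+\mathrm{Pt}(w,p)+\lambda I,$$

where $s,\delta,w,\lambda\in\mathbb R$, $n,\omega,v,p\in\mathbb R^3$, and

$$\mathrm{Pl}(n,\delta)=n-\delta e_0,\qquad \mathrm{Li}(\omega,v)=\omega J+e_0v,\qquad \mathrm{Pt}(w,p)=wJ-e_0pJ.$$

The five summands are the grade projections $\langle x\rangle_0,\dots,\langle x\rangle_4$. The middle three represent the plane $\{z:n\cdot z=\delta\}$ with *normal* $n$, a line or screw with *direction* $\omega$, and the point $p/w$ with *weight* $w$. A point is *finite* if $w\ne0$.

The group $SE(3)$ acts on $\mathbb G$ by automorphisms. A rotation about the origin rotates $n,\omega,v,p$. The translation by $t$ changes only three components:

$$\delta\mapsto\delta+t\cdot n,\qquad v\mapsto v+t\times\omega,\qquad p\mapsto p+wt. \tag{1}$$

Write $\pi,\ell,P$ for elements of grades $1,2,3$. The rule $ab=a\cdot b+(a\times b)J$ for $a,b\in\mathbb R^3$ gives

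$$
\begin{aligned}
\pi\pi'&=n\cdot n'+\mathrm{Li}(n\times n',\ \delta'n-\delta n'),\\
\pi\ell&=\mathrm{Pl}(\omega\times n,\ n\cdot v)+\mathrm{Pt}(n\cdot\omega,\ \delta\omega+n\times v),\\
\pi P&=\mathrm{Li}(wn,\ p\times n)+(n\cdot p-\delta w)I,\\
\ell\ell'&=-\omega\cdot\omega'-\mathrm{Li}(\omega\times\omega',\ \omega\times v'+v\times\omega')+(\omega\cdot v'+v\cdot\omega')I,\\
\ell P&=-\mathrm{Pl}(w\omega,\ \omega\cdot p)-\mathrm{Pt}(0,\ \omega\times p+wv),\\
PP'&=-ww'+\mathrm{Li}(0,\ w'p-wp'),\\
\pi I&=\mathrm{Pt}(0,n),\quad \ell I=-\mathrm{Li}(0,\omega),\quad PI=we_0,\quad I^2=0.
\end{aligned}\tag{2}
$$

Exchanging two factors changes at most the sign of each grade of their product. For elements of grades $a$ and $b$, the wedge product is $x\wedge y=\langle xy\rangle_{a+b}$.

The *join* $\vee$ is a second equivariant bilinear product, with unit $I$. It vanishes when the grades sum to less than four, and it is the coefficient of $I$ in $x\wedge y$ when they sum to four. Its remaining values are

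$$P\vee P'=\mathrm{Li}(wp'-w'p,\ p\times p'),\qquad \ell\vee P=P\vee\ell=\mathrm{Pl}(wv+\omega\times p,\ v\cdot p). \tag{3}$$

Other conventions differ by signs that depend only on the grades, which does not affect our results. Finally, the invariant inner product is

$$\langle x,x'\rangle=ss'+n\cdot n'+\omega\cdot\omega'+ww'.$$

## 3. Geometric Algebra Transformers

A *scene* is a tuple $X=(x_1,\dots,x_N)$ of *tokens*, each consisting of the same finite number of multivector *channels*. We fix $N$ and the number of input channels. The group $SE(3)\times S_N$ acts on scenes by moving and permuting the tokens.

**Definition 3.1.** A *GATr* is built from the following layers, of which all but the last act on each token separately.

- A *linear layer* mixes channels using the maps $x\mapsto\langle x\rangle_a$ and $x\mapsto e_0\langle x\rangle_a$, and adds biases from the span of $1$ and $I$.
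- A *bilinear layer* forms products and joins of channels.
- The *gate* is $g(x)=\mathrm{GELU}(\langle x\rangle_0)\,x$.
- *Layer normalisation* divides all $C$ channels by $(\varepsilon_0+C^{-1}\sum_c\langle x_c,x_c\rangle)^{1/2}$, where $\varepsilon_0>0$.
- *Attention* with queries $q$, keys $\kappa$ and values $y$ returns $\sum_j\alpha_{ij}y_j$ at token $i$, where
$$\alpha_{ij}=\operatorname{softmax}_j\Big(\sum_c\langle q_{ic},\kappa_{jc}\rangle+D\big(\langle q_i\rangle_3,\langle\kappa_j\rangle_3\big)\Big).$$
Here $D$ is a fixed continuous invariant function, such as zero or the distance-aware term of Brehmer et al. (2023).

The network begins and ends with a linear layer. In between, it alternates residual attention sublayers with residual sublayers of the form linear, bilinear, gate, linear. Every sublayer first normalises its input, and attention is preceded and followed by linear layers. The depth, width and number of heads are arbitrary.

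**Remark 3.2.** The original model is also equivariant to reflections. It has no bias in $I$, and it multiplies each join by the component $\lambda$ of a reference multivector. Definition 3.1 amounts to supplying $I$ as an input and as the reference. Our negative results also cover the original model, with the mean of the inputs as its reference and with its auxiliary scalar channels. We use no positional encoding, although tokens may carry scalar labels.

To separate the limits of attention from those of message passing, we use two more classes.

**Definition 3.3.** An *$m$-body network* is a composition of layers

$$x_i'=\sum_{j_2,\dots,j_m}\psi(x_i,x_{j_2},\dots,x_{j_m}),$$

where each $\psi$ is an arbitrary continuous $SE(3)$-equivariant map between powers of $\mathbb G$.

Since $\psi$ may ignore some arguments, these networks can apply any continuous equivariant map within a token.

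## 4. Anchored Scenes and Their Centres

**Definition 4.1.** A scene is *anchored* if no non-zero translation fixes all of its tokens.

Any scene containing a finite point, two non-parallel lines, or three planes with independent normals is anchored. Summing over all tokens and channels, put

$$Q=\sum\big(nn^\top-\omega\omega^\top+(|\omega|^2+w^2)\,\mathrm{Id}\big),\qquad \beta=\sum\big(\delta n+\omega\times v+wp\big).$$

We have $t^\top Qt=\sum\big((t\cdot n)^2+|t\times\omega|^2+w^2|t|^2\big)$, so $Q$ is invertible exactly when the scene is anchored. By (1), translation by $t$ replaces $\beta$ by $\beta+Qt$. The least-squares *centre*

$$z(X)=Q^{-1}\beta \tag{4}$$

is therefore continuous on anchored scenes. It moves with the scene and ignores the order of the tokens.

**Definition 4.2.** A *target* is a continuous $SE(3)\times S_N$-equivariant map from the anchored scenes to $\mathbb G^N$. A class of networks is *universal* on a compact set $K$ of anchored scenes if every target is a uniform limit on $K$ of networks in the class.

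Invariant functions are the targets that return the same scalar at every token.

**Definition 4.3.** A class of networks *locates* a scene $X$ if one of its networks, applied to $X$, outputs a multivector of non-zero weight at some token.

Nothing is required of the position of this point, and the network may depend on $X$.

## 5. A Characterisation of Universality

We begin with the general criterion.

**Theorem 5.1 (Universality criterion).** *Let $\mathcal N$ be the class of GATrs, of two-body networks, or of three-body networks, and let $K$ be a compact set of anchored scenes. Then $\mathcal N$ is universal on $K$ if and only if it locates every scene in $K$.*

*In particular, GATr is universal on every compact set of scenes that each contain a finite point.*

The last statement allows symmetric scenes, repeated tokens and arbitrary further channels.

An *arrangement* is a scene whose $i$th token consists of a plane $\mathrm{Pl}(\nu_i,d_i)$, with $|\nu_i|=1$, and a possibly empty list $a_i$ of scalar attributes. We call $d_i$ its *offset*.

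**Theorem 5.2 (Boxes).** *Suppose that the tokens of an arrangement come in pairs $i,\bar\imath$ with*

$$\nu_{\bar\imath}=-\nu_i\in\{\pm e_1,\pm e_2,\pm e_3\},\qquad a_{\bar\imath}=a_i.$$

*Then GATr does not locate the arrangement, and the scalar outputs of every GATr are independent of all the offsets. Hence GATr is not universal.*

This applies to any number of axis-aligned boxes, even if each face is labelled by its box. The scene itself need not have any symmetry.

For general normals, let $\Gamma\le O(3)$ be the group that preserves the multiset of pairs $(\nu_i,a_i)$, acting on the first entry. Consider two conditions.

- **(R)** Every $\nu_i$ is fixed by a non-identity rotation in $\Gamma$.
- **(M)** Every $\nu_i$ is fixed by a mirror reflection in $\Gamma$.

Let $X_r$ be the arrangement in which every offset equals $r$.

**Theorem 5.3 (Classification for planes).** *Fix attributes, and normals that span $\mathbb R^3$.*

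1. *GATr locates the arrangement for every choice of offsets if and only if neither (R) nor (M) holds.*
2. *Two-body networks locate it for every choice of offsets if and only if (R) does not hold.*

*In each case of failure, the class locates no $X_r$, and its scalar outputs on $X_r$ are independent of $r$.*

The failure under (R) persists when every continuous equivariant function of two tokens is available. It therefore cannot be repaired by changing the products, the nonlinearities or the attention kernel.

## 6. Adding a Third Body or a Centre

**Theorem 6.1.** *Three-body networks are universal on every compact set of anchored scenes. So is GATr, if the point $\mathrm{Pt}(1,z(X))$ is appended to every token.*

*Proof.* Let $X$ be anchored. We find an expression $P$ in at most three tokens whose value is a finite point.

If some input has non-zero weight, take its grade-three part. If two inputs have non-parallel directions, then (2) and (3) show that

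$$\big(\ell\vee(e_0\wedge\ell')\big)\wedge\langle\ell\ell'\rangle_2$$

has weight $\pm|\omega\times\omega'|^2\neq0$. If $n\cdot\omega\ne0$ for some input normal and some input direction, take $\pi\wedge\ell$.

Otherwise, translation along any input direction fixes $X$, so all directions vanish. The normals then span $\mathbb R^3$, and a wedge of three planes is a finite point.

Summing $w(P)P$ over tokens gives a point of weight $\sum w(P)^2>0$. Thus three-body networks locate $X$, and Theorem 5.1 applies. For the second statement, the proof in Appendix C uses its hypothesis only to obtain a point of weight one that is common to all tokens. Here that point is supplied. ∎

Computing (4) takes one pass over the tokens and one $3\times3$ linear solve. The modification keeps both symmetries and leaves the attention layers unchanged.

## 7. Related Work

Brehmer et al. (2023) showed that the join is needed to compute distances between points. De Haan et al. (2024) showed that the inner product of $\mathbb G$ cannot detect the positions of points. They also formulated a conjecture about the multilinear maps that products and joins generate. That conjecture concerns computation within a token, and our results do not depend on it. The obstruction found here lies in the communication between tokens.

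The closest positive result is due to Dym et al. (2026). They prove that a scalar–vector message-passing network separates all attributed point clouds, and they leave equivariant outputs to future work. Their argument splits into two cases: either some node can build a frame, or the cloud is balanced in the sense of Leech (1957). We use this dichotomy in Appendix C. Our Lemma B.2 is a version of their result on coloured balanced sets in which one point is marked. Their case analysis is computer-assisted, whereas ours is by hand. Theorem 5.1 adds softmax attention, general multivector inputs and equivariant outputs. Theorems 5.2 and 5.3 show that completeness does not pass from points to planes.

Local frames appear earlier in Du et al. (2022), and the reduction of equivariant maps to invariant scalars is developed by Villar et al. (2021). Our uses of finite differences and partitions of unity are standard in approximation theory (Pinkus, 1999; Nachbin, 1967).

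On the negative side, Pozdnyakov and Ceriotti (2022) proved that distance-based message passing is incomplete. Cen et al. (2024) observed that symmetry can force equivariant features of low degree to vanish, and we use a similar constraint at individual tokens. Symmetry alone does not explain our examples, because the centre and the size of a cube respect all of its symmetries.

## 8. Limitations and Future Work

Our approximation theorems fix the number of tokens and give no rates. They do not cover scenes that are fixed by a translation.

The criterion of Theorem 5.1 applies to all anchored scenes, but we classify the failures explicitly only for planes, and only in terms of their normals. When (R) or (M) holds, we do not list all the offsets for which the network fails.

Normals satisfying (R) or (M) form a set of measure zero. That set contains boxes, regular prisms and regular pyramids, which are common in manufactured objects. It would be useful to know how quickly a network must grow as its inputs approach such shapes.

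## 9. Conclusion

On anchored scenes, GATr is universal as soon as it can produce one finite point. If its inputs are planes, it may be unable to do so, and it can then lose all information about size. Rotation axes obstruct every two-body network with features in $\mathbb G$, and mirrors additionally obstruct dot-product attention. Supplying the least-squares centre removes both obstructions.

---

# Technical Appendix

## A. The Operations Available to a Network

A *circuit* is a map obtained from the input channels and the constants $1,e_0,I$ by finitely many of the following operations:

- linear combinations and grade projections;
- products and joins within a token;
- continuous functions of scalars within a token;
- attention.

Every GATr is a circuit, as is the model in Remark 3.2.

**Lemma A.1.** *Every circuit is a locally uniform limit of GATrs, and also of two-body networks.*

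*Proof.* Store a large scalar $M$ in one of the $C$ channels. As $M\to\infty$, layer normalisation followed by multiplication by $M/\sqrt C$ converges to the identity on the other channels. We may therefore ignore normalisation. Using the residual connections, we write each result into a fresh channel, and we give unused sublayers zero output. Linear operations and attention are then available directly.

The derivative of the gate at $1$ is $L(x)=\mathrm{GELU}(1)x+\mathrm{GELU}'(1)\langle x\rangle_0$, which a linear layer can invert. Products are obtained from

$$g\big((1+\eta a)(1+\eta b)\big)-g(1+\eta a+\eta b)=\eta^2L(ab)+O(\eta^3).$$

If $\langle a\rangle_4=0$, then $(I+\eta a)\vee(1+\eta b)=1+\eta b+\eta^2\,a\vee b$, so the same method gives $a\vee b$. If $a=\lambda I$, we recover $\lambda$ by a first difference from $(I+\eta a)\vee1=1+\eta\lambda$, and then $a\vee b=\lambda b$. Continuous functions of scalars are limits of polynomials.

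For two-body networks, only attention needs comment. Its numerator and denominator are two-body sums. On a compact set the denominator is bounded away from zero, so the division agrees there with a continuous equivariant map within a token. ∎

Fix one of the three classes. A *feature* is a locally uniform limit of its networks with one output channel. Features are continuous and equivariant, and by Lemma A.1 they are closed under the circuit operations.

A *scalar feature* is the component $s$ of a feature, and a *vector feature* is the component $n$ of a feature. Both are invariant under translations. Dot products of vector features are scalar features. So are the components $\lambda$ and $w$ of any feature, because $(\lambda I)\vee1=\lambda$ and $e_0\,\mathrm{Pt}(w,p)=wI$.

**Lemma A.2 (Aggregation).** *Let $y$ be a feature. Let $h_{ij}$ be a continuous function of finitely many scalar features at $i$, scalar features at $j$, and dot products $u_i\cdot u'_j$ of vector features. Then $i\mapsto\sum_jh_{ij}y_j$ is a feature.*

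*Proof.* Each argument of $h_{ij}$ has the form $b_{ij}=\langle q_i,\kappa_j\rangle$ for features $q,\kappa$ of grade zero or one. By the Weierstrass theorem, it suffices to treat monomials. Given such arguments $b^1,\dots,b^d$ and $S\subseteq\{1,\dots,d\}$, put

$$M_S(y)_i=\sum_j\Big(\prod_{a\in S}b^a_{ij}\Big)y_j.$$

Let $A(t)$ be attention with values $y$ and logits $\sum_at_ab^a_{ij}$. The term $D$ is constant here and cancels. Every derivative of $A(t)$ at $t=0$ is a locally uniform limit of finite differences, and so is a feature.

Differentiate the identity

$$\sum_je^{\sum_at_ab^a_{ij}}\,y_j=\Big(\sum_je^{\sum_at_ab^a_{ij}}\Big)A(t)_i$$

once in each variable indexed by $S$, at $t=0$. This gives

$$M_S(y)=\sum_{S'\subseteq S}M_{S'}(1)\;\partial_{S\setminus S'}A(0).$$

We have $M_\varnothing(1)=N$, and $M_{S'}(1)=\langle q^a,M_{S'\setminus\{a\}}(\kappa^a)\rangle$ for $a\in S'$. Induction on $|S|$, for all $y$ simultaneously, completes the proof. ∎

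On finitely many scenes, the arguments of $h_{ij}$ take finitely many values. We may then use arbitrary functions of them, including indicators.

## B. Coloured Balanced Sets

Let $U$ be a finite subset of the unit sphere. A *ring* of $U$ about a unit vector $u$ is a non-empty set $\{u'\in U:u\cdot u'=t\}$ with $|t|<1$. The set $U$ is *balanced* if, for each $u\in U$, every ring about $u$ sums to a multiple of $u$. We quote the following classification.

**Theorem B.1 (Leech, 1957).** *A non-empty balanced set is one of the following:*

- *a single point or an antipodal pair;*
- *a regular $m$-gon on a great circle, $m\ge3$, with or without the two poles of that circle;*
- *a union of some of the sets $V,E,F$ obtained by projecting onto the sphere the vertices, edge midpoints and face centres of a regular tetrahedron, octahedron or icosahedron centred at the origin.*

**Lemma B.2.** *Let $U,U'$ be finite coloured subsets of the sphere with two properties.*

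1. *In either set, the points of any one colour in a ring about a point $u$ of that set sum to a multiple of $u$.*
2. *The number of points of colour $c$ having inner product $t$ with $u$ depends only on $c$, $t$ and the colour of $u$, by the same rule in both sets.*

*Then every $u\in U$ is fixed by a non-identity colour-preserving rotation of $U$. If $u\in U$ and $u'\in U'$ have the same colour, then a colour-preserving rotation maps $U$ onto $U'$ and $u$ to $u'$.*

*Proof.* We may assume that $u'$ exists, taking $U'=U$ for the first claim. By property 2, each colour occurs equally often in the two sets, and points of equal colour have the same list of inner products. The claims are immediate if $U$ lies on a line through the origin, so suppose that it does not.

Both sets are balanced. We regard the vertices of an octahedron as a square with poles. After removing repetitions from Theorem B.1, fifteen *polyhedral* sets remain:

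| Solid | Sets | Sizes |
|---|---|---|
| Tetrahedron | $V$ and $V\cup E$ | 4, 10 |
| Octahedron | all unions except $V$ | 8, 12, 14, 18, 20, 26 |
| Icosahedron | all unions | 12, 20, 30, 32, 42, 50, 62 |

*Step 1: $U'$ is a rotated copy of $U$.* Put $\mu(u)=\sum_{y\in U}(u\cdot y)^2$. On a polyhedral set, $\mu=|U|/3$, because its rotation group acts irreducibly. On a polygon, $\mu=|U|/2$. On a polygon with poles, $\mu=|U|/2-1$ on the polygon and $\mu=2$ at the poles.

The size and the values of $\mu$ therefore distinguish these three families. Within the table, only the sizes 12 and 20 repeat, and in each case only the octahedral set contains a right angle.

*Step 2: each part is a union of colour classes.* The *parts* of a polyhedral set are those of $V,E,F$ that it contains. Otherwise the parts are the polygon and its pair of poles, except that a square with poles counts as one part. For $m\ne4$, the function $\mu$ distinguishes the polygon from the poles.

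For polyhedral sets, the least angles between distinct points are as follows, in degrees.

| Solid | $VV$ | $EE$ | $FF$ | $VE$ | $VF$ | $EF$ |
|---|---|---|---|---|---|---|
| Tetrahedron | 109.5 | 90 | | 54.7 | | |
| Octahedron | 90 | 60 | 70.5 | 45 | 54.7 | 35.3 |
| Icosahedron | 63.4 | 36 | 41.8 | 31.7 | 37.4 | 20.9 |

If at least two parts are present, the nearest neighbours of a point are thus its incident elements in one other part. There are two for an edge and three for a face. For a vertex there are three, four or five, according to the solid. These counts distinguish the parts that are present.

*Step 3: the colourings of the parts.* Suppose that a rotation of prime order about $u\in U$ preserves a part. A ring of that part about $u$ with at most five points is an opposite pair, a regular triangle, a regular pentagon, or two opposite pairs. Its subsets that sum to a multiple of $u$ are unions of orbits of the rotation. By property 1 and Step 2, the rotation preserves the colours on that ring.

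We apply this observation to each possible part.

- *Tetrahedron, icosahedron or dodecahedron.* The neighbours of each vertex share a colour. The edge graph is connected and not bipartite, so there is one colour.
- *The set $E$ of the octahedron or icosahedron.* Its rings about its own points have two or four elements. The half-turns about these points generate the rotation group of the solid, so there is one colour.
- *Cube.* The neighbours of each vertex share a colour, so the classes are the whole cube or its two inscribed tetrahedra. If the octahedral set $E$ is present, the rings of the cube about a point of $E$ have sizes $2,4,2$. The half-turns then force one colour.
- *Octahedron.* Its rings about its own points show that antipodes share a colour. If another part is present, it contains a point on a threefold axis or a point of the octahedral set $E$. The rings about such a point have sizes $3,3$ or $2,2,2$, and in either case the resulting rotations force one colour.
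- *Polygon or pair of poles.* The half-turns about the polygon's vertices show that its colouring is constant or alternating, and that the poles share a colour.

*Step 4.* In every case, the colour classes are the orbits of a dihedral, tetrahedral, octahedral or icosahedral rotation group, and every point has a non-trivial stabiliser. This proves the first claim.

The sizes of the classes determine the partition up to a rotation of $U$. Classes of equal size occur only as two alternating halves of a polygon, two tetrahedra in a cube, or the three axes of an octahedron. Rotations of $U$ permute these arbitrarily. Hence a colour-preserving rotation maps $U$ onto $U'$. Since colour classes are orbits, it can be chosen to map $u$ to $u'$. ∎

The *rank* of a token in a scene is the dimension of the space of values of all vector features there. Two tokens, possibly in different scenes, have the same *type* if all scalar features agree on them.

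**Lemma B.3.** *Suppose that all tokens of $X$ and $X'$ have rank at most one. Let $u$ be a vector feature of length one at every token of rank one. Let $U,U'$ be the sets of its non-zero values, and colour each point by the multiset of types of the tokens at that point. Then $U,U'$ satisfy the hypotheses of Lemma B.2.*

*Proof.* Finitely many scalar features distinguish the types that occur. By Lemma A.2, token $i$ can count the tokens $j$ of each type with $u_i\cdot u_j=1$. The colour of $u_i$ is therefore determined by the type of $i$.

Fix a colour $c$, of cardinality $|c|$, and a number $t$. Let $h_{ij}=1/|c|$ if $u_j$ has colour $c$ and $u_i\cdot u_j=t$, and let $h_{ij}=0$ otherwise. The vector feature $\sum_jh_{ij}u_j$ is a multiple of $u_i$, which gives property 1. The scalar feature $\sum_jh_{ij}$ is the count in property 2. Points of equal colour carry tokens of equal type, so their counts agree. ∎

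## C. Proof of Theorem 5.1

If a scene in $K$ is not located, the target $\mathrm{Pt}(1,z(X))$ cannot be approximated there. Conversely, suppose that every scene in $K$ is located.

### C.1. Reduction to Scalars and Vectors

By compactness, there are finitely many features $y$ such that

$$\sum_y\sum_jw(y_j)\langle y_j\rangle_3$$

has positive weight throughout $K$. After rescaling, we obtain a feature that equals $O=\mathrm{Pt}(1,o(X))$ at every token of every $X\in K$.

The *centred components* of a multivector are the scalars $s,\lambda,w,\delta^o$ and the vectors $n,\omega,v^o,p^o$, where

$$\delta^o=\delta-n\cdot o,\qquad v^o=v-o\times\omega,\qquad p^o=p-wo.$$

On $K$, the centred components of a feature are scalar and vector features. Indeed, by (2) and (3),

- $\pi\wedge O=-\delta^oI$;
- $(\ell I)\vee O$ has normal $-\omega$;
- $\ell\vee O$ has normal $v^o$;
- $O\vee P$ has direction $p^o$.

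In particular, vector features are closed under cross products, since $\pi\wedge\pi'$ has direction $n\times n'$.

Conversely, a plane feature $\pi$ with normal $u$ gives $e_0\pi=\mathrm{Li}(0,u)$ and $\pi I=\mathrm{Pt}(0,u)$. Joining these with $O$ gives $\mathrm{Pl}(u,u\cdot o)$ and $\mathrm{Li}(u,o\times u)$. Together with $1,e_0,O,I$, these let us assemble a feature whose centred components are any given scalar and vector features. It therefore suffices to approximate the centred components of a target.

### C.2. Separation and Spanning

The group $SE(3)\times S_N$ acts on pairs $(X,i)$ consisting of a scene and a token index.

**Proposition C.1.** *Let $X,X'\in K$.*

1. *If $(X,i)$ and $(X',i')$ have the same type, then they lie in the same orbit.*
2. *Every vector fixed by the rotational parts of the stabiliser of $(X,i)$ is the value of a vector feature at $(X,i)$.*

*Proof.* For the second statement, put $X'=X$. Translate the scenes so that $o(X)=o(X')=0$.

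*Case 1: some token has rank at least two.* Exchanging the scenes if necessary, let this be token $l$ of $X$. Choose vector features $f^1,f^2$ that are orthonormal there, and put $f^3=f^1\times f^2$.

Call a token $l'$ of either scene a *match* if the following hold. The features $f^1,f^2$ are orthonormal at $l'$, and the tokens of its scene, written in the frame at $l'$, form the same multiset as the tokens of $X$ written in the frame at $l$. Lemma A.2 lets each token count the tokens with any prescribed coordinates. The indicator of being a match is therefore a scalar feature on these two scenes. For a match $l'$, the rotation $R_{l'}$ between the two frames maps $X$ onto the scene of $l'$, up to a permutation.

Let $h_{jl'}=1$ if $l'$ is a match and token $j$ has the same coordinates in the frame at $l'$ as token $i$ of $X$ has in the frame at $l$. Let $h_{jl'}=0$ otherwise. These weights are allowed in Lemma A.2.

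The scalar feature $\sum_{l'}h_{jl'}$ is positive at $(X,i)$, and hence at $(X',i')$. Some $R_{l'}$ therefore maps $X$ onto $X'$ and $x_i$ to $x'_{i'}$, which proves statement 1.

For statement 2, write the given vector as $\xi=\sum_a\xi_af^a_l$. Each $R_{l'}$ with $h_{il'}=1$ belongs, with a suitable permutation, to the stabiliser of $(X,i)$. Hence

$$\sum_{l'}h_{il'}\sum_a\xi_af^a_{l'}=\sum_{l'}h_{il'}R_{l'}\xi$$

is a positive multiple of $\xi$.

*Case 2: every token has rank at most one.* A generic linear combination of finitely many vector features is non-zero at all tokens of rank one. Normalise it there and call it $u$.

Every input vector at token $j$ is a multiple of $u_j$, and its dot product with $u_j$ is a scalar feature. A token is thus determined by its type and by $u_j$. Tokens with $u_j=0$ are fixed by all rotations.

The number of tokens of each type is a scalar feature, so these numbers agree in $X$ and $X'$. Apply Lemmas B.2 and B.3. If $u_i\neq0$, use the points $u_i$ and $u_{i'}$. Otherwise use any two points of equal colour, or the identity rotation if $U$ is empty. This proves statement 1.

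If $u_i\ne0$, the stabiliser contains a non-identity rotation about $u_i$. Its fixed vectors are then multiples of $u_i$, which proves statement 2.

If $u_i=0$, the stabiliser contains every colour-preserving rotation of $U$. By Lemma B.2, these rotations have no common non-zero fixed vector unless $U$ is a single point or an antipodal pair with two colours. In those cases the fixed vectors lie on the axis of $U$, and summing $u_j$ over one colour gives a non-zero vector on that axis. ∎

### C.3. Uniform Approximation

Let $Y$ be the quotient of $K\times\{1,\dots,N\}$ by the orbit relation. By Proposition C.1, scalar features separate the points of the compact space $Y$, which is therefore Hausdorff. They form a unital algebra, so they are dense in $C(Y)$ by the Stone–Weierstrass theorem. This deals with the centred scalar components of a target.

Let $T$ be a centred vector component, and let $\varepsilon>0$. At each pair $(X,i)$, the value of $T$ is fixed by the stabiliser. By Proposition C.1, some vector feature $u$ agrees with $T$ there. The function $|T-u|$ is invariant, so it is continuous on $Y$.

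Finitely many open sets $\{|T-u^a|<\varepsilon\}$ therefore cover $Y$. For a subordinate partition of unity $(\chi_a)$, we have

$$\Big|T-\sum_a\chi_au^a\Big|<\varepsilon.$$

Approximating each $\chi_a$ by a scalar feature completes the proof of Theorem 5.1. ∎

## D. Scenes That Cannot Be Located

### D.1. A Consequence of Continuity

**Lemma D.1.** *Let $\psi:\mathbb G^c\to\mathbb G$ be continuous and equivariant, and let $x$ be fixed by the translations along a unit vector $k$. Obtain $x'$ from $x$ by changing each $\delta$ arbitrarily, each $v$ by a vector perpendicular to $k$, and each $p$ by a multiple of $k$. Then $\psi(x)$ and $\psi(x')$ have the same $s,\lambda,n,\omega,w$ and $k\times p$.*

*Proof.* Write $\Delta\delta,\Delta v,\Delta p$ for the changes in a channel. In both $x$ and $x'$, add $\eta\,\Delta\delta\,k$ to $n$, add $\eta\,\Delta v\times k$ to $\omega$, and add $\eta\,\Delta p\cdot k$ to $w$. By (1), translation by $k/\eta$ maps the first perturbed tuple to the second. This translation preserves the listed components of the output. Now let $\eta\to0$. ∎

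Points of weight zero are fixed by every translation. Applying the lemma to one point at a time shows that the term $D$ in attention is constant when all weights vanish. The attention weights then depend only on scalars and on the products $n_i\cdot n'_j$ and $\omega_i\cdot\omega'_j$.

### D.2. Proof of Theorem 5.2

Call a quantity *fixed* if it is independent of the offsets. We show by induction that every channel of every circuit satisfies the following.

1. We have $\omega_i=0$ and $w_i=0$. The numbers $s_i=s_{\bar\imath}$ and $\lambda_i=\lambda_{\bar\imath}$ are fixed.
2. We have $n_i=c_i\nu_i$, where $c_i=c_{\bar\imath}$ is fixed.
3. The difference $v_i-v_{\bar\imath}$ is a multiple of $\nu_i$.
4. We have $p_{\bar\imath}=-p_i$, and $\nu_i\cdot p_i$ is fixed.

There is no condition on $\delta$. The inputs and constants have these properties. Linear operations, functions of scalars, and multiplication by $s$ or $\lambda$ preserve them.

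*Products and joins.* Put $\omega=w=0$ in (2) and (3). Apart from contributions to $\delta$, the following terms remain.

- The terms $n\cdot n'$ and $n\cdot p$ are fixed and agree at $i$ and $\bar\imath$.
- The contribution $n\times n'$ to $\omega$ vanishes.
- The contributions to $v$ are $\delta'n-\delta n'$, $p\times n$ and $p\times p'$. The first is parallel to $\nu_i$, and the other two agree at $i$ and $\bar\imath$.
- The contributions to $p$ are $n$ and $n\times v$. Both change sign between $i$ and $\bar\imath$, by properties 2 and 3. Their components along $\nu_i$ are $c_i$ and $0$.

*Attention.* By Section D.1, the weights are fixed and satisfy

$$\alpha_{\bar\imath\bar\jmath}=\alpha_{ij},\qquad\text{and}\qquad \alpha_{i\bar\jmath}=\alpha_{ij}\ \text{ whenever }\nu_i\perp\nu_j.$$

Property 1 follows from the first identity, as does the change of sign of $\sum_j\alpha_{ij}p_j$ between $i$ and $\bar\imath$. In that sum, the terms with $\nu_j\perp\nu_i$ cancel in pairs. The other terms have $\nu_j=\pm\nu_i$, so their components along $\nu_i$ are fixed. This gives property 4, and the same cancellation gives property 2.

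Finally,

$$\sum_j\alpha_{ij}v_j-\sum_j\alpha_{\bar\imath j}v_j=\sum_j\alpha_{ij}(v_j-v_{\bar\jmath}).$$

The terms with $\nu_j\perp\nu_i$ again cancel, and the others are parallel to $\nu_i$. This gives property 3.

Property 1 contains the first two claims of the theorem. The faces of a box form an anchored scene, so Theorem 5.1 gives the last. ∎

### D.3. Failure of GATr under (M)

Consider the scenes $X_r$, and now call a quantity *fixed* if it is independent of $r$. Let $(\gamma,\sigma)\in O(3)\times S_N$ range over the pairs with $\nu_{\sigma(i)}=\gamma\nu_i$ and $a_{\sigma(i)}=a_i$ for all $i$.

Call a family of numbers *even* if $s_{\sigma(i)}=s_i$. Call a family of vectors *polar* if $u_{\sigma(i)}=\gamma u_i$, and *axial* if $u_{\sigma(i)}=\det(\gamma)\gamma u_i$. The dot product of two families of the same kind is even, and their cross product is axial. The cross product of a polar and an axial family is polar.

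Under (M), each token is fixed by a pair in which $\gamma$ is a reflection. At that token, polar vectors lie in the mirror and axial vectors are perpendicular to it. Consequently,

$$\text{polar}\cdot\text{axial}=0,\qquad \text{axial}\times\text{axial}=0. \tag{5}$$

We claim that every channel of every circuit has the following form.

| Component | Form |
|---|---|
| $s,\lambda$ | even and fixed |
| $\delta$ | even |
| $w$ | zero |
| $n$ | polar and fixed |
| $\omega$ | axial and fixed |
| $v$ | a polar family plus a fixed axial family |
| $p$ | an axial family plus a fixed polar family |

This holds for the inputs and constants. It is preserved by linear operations, functions of scalars, and multiplication by $s$ or $\lambda$. We check the other terms of (2) and (3), using (5).

- *In $w$:* the term $n\cdot\omega$ vanishes.
- *In $s$ and $\lambda$:* the terms $n\cdot n'$, $\omega\cdot\omega'$, $n\cdot p$ and $\omega\cdot v$ are even and involve only fixed summands.
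- *In $\delta$:* the terms $n\cdot v$, $\omega\cdot p$ and $v\cdot p$ are even.
- *In $n$:* the terms $\omega\times n$ and $\omega\times p$ are polar and fixed, because the axial summand of $p$ contributes zero.
- *In $\omega$:* the term $n\times n'$ is axial and fixed, and $\omega\times\omega'$ vanishes.
- *In $v$:* the terms $\delta n$ and $\omega\times v$ are polar. The axial summands of $p\times n$ and $p\times p'$ come only from fixed polar factors. The term $\omega$ is axial and fixed.
- *In $p$:* the term $\delta\omega$ is axial. The polar summand of $n\times v$ comes from the fixed summand of $v$. The terms $\omega\times p$ and $n$ are polar and fixed.

By Section D.1, the attention weights are fixed and satisfy $\alpha_{\sigma(i)\sigma(j)}=\alpha_{ij}$. Attention therefore preserves each form as well. Thus all weights vanish and all scalar outputs are independent of $r$. ∎

### D.4. Failure of Two-Body Networks under (R)

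Under (R), the pair $(X_r,i)$ is fixed by a non-identity rotation about $\nu_i$ together with a permutation. By equivariance, the vectors $n,\omega,v,p$ at token $i$ are parallel to $\nu_i$ in every layer.

We show by induction on the layers that $w=0$ and $\omega=0$, and that $s,\lambda,n,p$ are independent of $r$. This holds for the input. Suppose that it holds for a layer $x$, and consider $x_i'=\sum_j\psi(x_i,x_j)$.

For each $j$, choose a unit vector $k_j$ perpendicular to both $\nu_i$ and $\nu_j$. Translations along $k_j$ fix $(x_i,x_j)$, so they fix $\psi(x_i,x_j)$. By (1), this message has weight zero and direction parallel to $k_j$. The sum therefore has weight zero and direction perpendicular to $\nu_i$. That direction is also parallel to $\nu_i$, so it vanishes.

Changing $r$ changes $(x_i,x_j)$ only in the components $\delta$ and $v$, and the changes in $v$ are perpendicular to $k_j$. By Lemma D.1, the components $s,\lambda,n$ of the message stay the same, while $p$ changes by a multiple of $k_j$. The change in $p$ in the sum is thus both perpendicular and parallel to $\nu_i$, so it is zero.

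This completes the induction. By Lemma A.1, the conclusion also holds for all circuits, and so for GATr. ∎

## E. Completion of the Proof of Theorem 5.3

Sections D.3 and D.4 prove the stated failures. Conversely, suppose that the class does not locate some arrangement with the given normals and attributes.

No token has rank three, since the wedge of three planes with independent normals is a finite point. If every token has rank one, apply Lemmas B.2 and B.3 with $u_i=\nu_i$. Attributes are scalar features, so colour-preserving rotations belong to $\Gamma$. Hence (R) holds.

We may therefore assume that some token $l$ has rank two. Choose plane features whose normals $f^1,f^2$ are orthonormal at $l$. Their wedge $\ell$ has direction $k=f^1\times f^2$.

*Two-body networks.* The feature $\sum_jw(\pi_j\wedge\ell_i)\,\pi_j\wedge\ell_i$, where $\pi_j$ is the input plane, has weight $\sum_j(\nu_j\cdot k_l)^2$ at $i=l$. This is positive because the normals span $\mathbb R^3$, which is a contradiction. Thus (R) holds.

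*GATr.* We prove that (M) holds. Let $\rho$ be the reflection in the plane $k_l^\perp$.

By Lemma A.2, token $l$ can sum the normals $\nu_j$ that have a prescribed value of

$$(f^1_l\cdot\nu_j,\ f^2_l\cdot\nu_j,\ a_j). \tag{6}$$

Since $l$ has rank two, this sum lies in $k_l^\perp$. At most two unit vectors have the prescribed first two coordinates. If there are two, then $\rho$ exchanges them, and they must occur equally often in the sum. Hence $\rho\in\Gamma$.

Call $l'$ a *match* if $f^1,f^2$ are orthonormal at $l'$ and the multiset of values (6) is the same at $l'$ as at $l$. The indicator of being a match is a scalar feature on this scene. A match has rank two, so the preceding argument applies to it too. At either token, the multiset (6) and the mirror symmetry determine the multiset of attributes and full coordinates of the normals. The rotation $R_{l'}$ that takes $(f^1_l,f^2_l,k_l)$ to $(f^1_{l'},f^2_{l'},k_{l'})$ therefore belongs to $\Gamma$.

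Suppose that some $\nu_i$ is fixed by no reflection in $\Gamma$. In particular, $\nu_i\cdot k_l\ne0$. By Lemma A.2, token $i$ can sum $\ell_{l'}$ over the matches that satisfy

$$f^1_{l'}\cdot\nu_i=f^1_l\cdot\nu_i,\qquad f^2_{l'}\cdot\nu_i=f^2_l\cdot\nu_i,$$

where the right-hand sides are treated as constants. These matches include $l$.

For each of them, $R_{l'}^{-1}\nu_i$ equals $\nu_i$ or $\rho\nu_i$. In the second case, $R_{l'}\rho\in\Gamma$ would have determinant $-1$ and fix $\nu_i$. It would then be a reflection, contrary to the choice of $i$.

Hence $R_{l'}\nu_i=\nu_i$, and so $\nu_i\cdot k_{l'}=\nu_i\cdot k_l$ for every term of the sum. The wedge of $\pi_i$ with the sum has as its weight a positive multiple of $\nu_i\cdot k_l$. The arrangement is then located, which is a contradiction. Thus (M) holds. ∎

## F. Examples

For an arrangement, the function

$$S(X)=\sum_i\big(d_i-\nu_i\cdot z(X)\big)^2$$

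is an invariant target that measures size. When $X_1$ bounds a polyhedron, $S(X_r)=r^2S(X_1)$ with $S(X_1)>0$.

**F.1. Two boxes.** Give each of the twelve faces of two axis-aligned boxes the label of its box. By Theorem 5.2, a GATr classifier returns the same score whether the boxes are disjoint, overlapping or nested.

**F.2. Platonic solids.** Every face normal of a Platonic solid lies on a rotation axis, so (R) holds. No two-body network can find the centre of the solid from its faces, or give different scalar outputs on two sizes of it. Three-body networks approximate both $z$ and $S$, by Theorem 6.1.

**F.3. A square pyramid.** Every face normal of a right square pyramid lies on a mirror, but those of the triangular faces lie on no rotation axis. Thus (M) holds and (R) does not. GATr cannot approximate $S$ on $\{X_r:1\le r\le2\}$, whereas two-body networks are universal there. Together with Example F.2, this shows that the three classes have strictly increasing expressive power.

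**F.4. The two conditions cannot be mixed.** Take the normals $\pm e_3$, together with the nine horizontal normals at angles $0^\circ$, $10^\circ$ and $30^\circ$ modulo $120^\circ$. The group $\Gamma$ is generated by the threefold rotation about $e_3$ and the horizontal mirror, so every normal has a non-trivial stabiliser. However, the horizontal normals violate (R) and the vertical ones violate (M). GATr is therefore universal on every compact set of arrangements with these normals.
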